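\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=0.8in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Recovering Functions from Unpaired Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose we see $n$ uniform random points on a closed connected $k$-dimensional submanifold of Euclidean space, and their images under a smooth map $f$ to another such manifold, but are not told which image belongs to which point. Given a bound strictly larger than the Lipschitz constant of $f$, we prove that these data determine $f$ as $n\to\infty$ if and only if there is no nonempty open set on which the rank of $Df$ lies strictly between $0$ and $k$. For oriented manifolds of equal dimension they always determine the degree, but they do not determine the Hopf invariant of the Hopf fibration. For immersions we give an explicit, exponential bound on the sample size. Recovery survives errors of size $n^{-\alpha}$ when $\alpha>1/k$, and this exponent is sharp for $k\geq2$.
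\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

One often observes a nonlinear process by recording a cloud of points before and after the process acts. Niyogi, Smale and Weinberger \cite{NSW} showed how to recover the homotopy type of a manifold from such a cloud, and Ferry, Mischaikow and Nanda did the same for the homotopy class of a map.

Throughout, $\cX$ and $\cY$ are smooth, closed, connected submanifolds of Euclidean spaces, $k=\dim\cX\geq1$, and $\mu$ is the normalized volume on $\cX$. Lipschitz constants refer to Euclidean distances. The sample $X\subset\cX$ consists of $n$ independent points with law $\mu$, and \emph{with high probability} means with probability tending to one as $n\to\infty$.

\begin{thm}[{\cite[Thm 1.2]{FMN}}]\label{thm:fmn}
Let $f:\cX\to\cY$ be $\kappa$-Lipschitz. From sufficiently large uniform samples of both manifolds, suitable radii, the bound $\kappa$ and the restriction $f|_X$, one can construct a simplicial map between nerves which recovers the homotopy class of $f$ with any prescribed confidence.
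\end{thm}

For fixed manifolds and confidence, the required size of $X$ has order $\kappa^k\log\kappa$. The theorem presumes that each point can be followed to its image. If the points are indistinguishable particles, however, two snapshots provide only $X$ and the unordered list $f(X)$. Does that still determine the homotopy class?

The distribution of the images cannot do so, since it is unchanged when $f$ is precomposed with a volume-preserving diffeomorphism. A positive answer has to come from the accidents of the particular sample.

\begin{defn}
A map $g$ on $\cX$ is \emph{consistent} with the unpaired data if there is a permutation $\pi$ of $X$ so that $g(x)=f(\pi x)$ for all $x\in X$.
\end{defn}

Our main result characterizes the smooth maps which such data determine.

\begin{thm}\label{thm:main}
Let $f:\cX\to\cY$ be smooth and fix $\kappa>\Lip(f)$.
\begin{enumerate}
\item Suppose there is no nonempty open set on which $0<\rank Df<k$. Then for each $\epsilon>0$, with high probability, every consistent $\kappa$-Lipschitz $g:\cX\to\cY$ satisfies $\|g-f\|_\infty<\epsilon$ and is homotopic to $f$.
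\item Suppose there is such an open set. Then for some $\epsilon>0$ there exists a consistent $\kappa$-Lipschitz $g:\cX\to\cY$ with $\|g-f\|_\infty>\epsilon$. This holds with high probability if $k\geq3$, and with probability bounded away from zero for large $n$ if $k=2$.
\end{enumerate}
\end{thm}

By jet transversality, the first case covers generic maps whenever $\dim\cY\geq k$. The second covers every nonconstant map when $\dim\cY<k$. The next theorem gives a sample bound and two further topological conclusions.

\begin{thm}\label{thm:top}
Let $f:\cX\to\cY$ be $\kappa$-Lipschitz.
\begin{enumerate}
\item Assume $\kappa,K\geq1$ and that $\mu(f^{-1}B)\leq Kr^k$ for every ball $B$ of every radius $r$; each $C^1$ immersion admits such a $K$. There is a constant $C=C(\cX)$ so that if
\[
\log n\geq CK\kappa^k\log(2K\kappa^k),
\]
then with probability at least $1-C/\log n$, every consistent $\kappa$-Lipschitz $g$ satisfies $\|g-f\|_\infty\leq1/\log n$.
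\item If $\cX$ and $\cY$ are oriented and of equal dimension and $f$ is $C^1$, then with high probability every consistent $\kappa$-Lipschitz $g:\cX\to\cY$ has the same degree as $f$.
\item Let $k\geq3$ and let $f$ be a smooth submersion with $0<\dim\cY<k$. If $\phi$ is a smooth volume-preserving diffeomorphism of $\cX$ with $\Lip(f\circ\phi)<\kappa$, then with high probability some consistent $\kappa$-Lipschitz map is homotopic to $f\circ\phi$.
\end{enumerate}
\end{thm}

For example, let $f:S^3\to S^2$ be the Hopf fibration and $\phi$ a reflection. For any $\kappa>\Lip(f)$, large unpaired samples are with high probability consistent with both Hopf invariants $1$ and $-1$.

Three limitations should be noted. The map $f$ is fixed before the sample is drawn. We do not claim that the exponential sample bound is sharp. Finally, the competing maps in our negative results depend on the sample and are controlled only in Lipschitz norm, so these results do not rule out methods which use bounds on higher derivatives.

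The closest statistical literature concerns regression without correspondence. There the function is usually identified through a linear model \cite{HSS} or through monotonicity \cite{RW,SS}; we assume neither. On the geometric side, Benjamini, Braverman, Tzalik and Zakharov \cite{BBTZ} study the least two-sided distortion of a bijection between two random samples, and Dymond \cite{Dym} constructs Lipschitz bijections from random lattice sets onto grids. In our problem one good bijection is present from the outset, and the issue is whether a macroscopically different one exists. We know of no earlier characterization of this kind.

Our proofs borrow several ideas. Recognizing a location by a small constellation is classical in the matching of star catalogues \cite{Gro}, although here the constellation may suffer an arbitrary Lipschitz deformation. Hierarchical grouping of rare configurations is in the spirit of G\'acs \cite{Gac} and of Basu and Sly \cite{BS}. The use of a measure-transporting map followed by Hall's marriage theorem appears in \cite{Dym}.

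Section \ref{sec:prelim} collects preliminaries. Section \ref{sec:rec} proves the positive statements, and Section \ref{sec:hide} deduces the negative ones from a matching lemma. Noise is treated in Section \ref{sec:noise}, and the matching lemma is proved in Section \ref{sec:match}.

\section{Transport and Diffeomorphisms}\label{sec:prelim}

We write $\ell=\log n$, let $\cB_r(x)$ be the open ball of radius $r$ about $x$, and let $E^r$ be the closed $r$-neighborhood of a set $E$. The letters $c$ and $C$ denote positive constants which may change from line to line. Volume-preserving maps may reverse orientation.

\subsection{Transport}

A list $z_1,\dots,z_n$ is \emph{$r$-close} to a measure $\nu$ of mass $n$ if the underlying space can be partitioned, up to a null set, into cells of mass one, the $i$-th of which lies within distance $r$ of $z_i$. In that case every Borel set $E$ satisfies
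\begin{equation}\label{eq:close}
\#\{i:z_i\in E\}\leq\nu(E^r)\qquad\text{and}\qquad\nu(E)\leq\#\{i:z_i\in E^r\}.
\end{equation}

\begin{thm}[{\cite[Thm 1.1]{GS}, \cite[Thm 2]{GGHS}}]\label{thm:transport}
Let $\nu$ be a probability measure with smooth positive density on a closed cube or a closed connected manifold of dimension $j\geq2$. With high probability, $n$ independent points with law $\nu$ are $C\ell^{3/4}n^{-1/j}$-close to $n\nu$.
\end{thm}

For $j=1$, monotone transport gives closeness at a constant multiple of the Kolmogorov--Smirnov statistic, which is $O(n^{-1/2})$ in probability. On a circle one first cuts at a point.

\subsection{Diffeomorphisms}

Let $p$ be a submersion from an open subset of $\cX$ to $\R^d$, where $d<k$. Near each point there is a volume-preserving chart in which $p$ is the projection to the first $d$ coordinates. Indeed, start with any chart in which $p$ has this form, and replace the last coordinate by the integral of the volume density in that direction. We call such charts \emph{adapted}.

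\begin{lem}\label{lem:move}
Fix $k\geq2$ and $m\geq1$, and let $\eta>0$ be sufficiently small. Given distinct points $z_1,\dots,z_m\in\cB_{r/2}(0)\subset\R^k$ and vectors $v_i$ with
\[
|v_i|\leq\eta r\qquad\text{and}\qquad|v_i-v_j|\leq\eta|z_i-z_j|,
\]
there is a volume-preserving diffeomorphism $\psi$, supported in $\cB_r(0)$, so that $\psi(z_i)=z_i+v_i$ and $\|D\psi-I\|_\infty\leq C(k,m)\eta$.
\end{lem}

\begin{proof}
If $\chi$ is a smooth cutoff function, the field $(\partial_2(\chi x_2),-\partial_1(\chi x_2),0,\dots,0)$ is divergence-free, and it is a constant unit vector on the interior of $\{\chi=1\}$. The flow of a translated, rotated and rescaled copy settles the case $m=1$.

Suppose $\psi$ works for the first $m-1$ points, and let $t$ be the distance from $z_m$ to the nearest of them. Comparison with that point gives $|\psi(z_m)-z_m-v_m|\leq C\eta t$. The ball $\cB_{t/4}(\psi(z_m))$ lies in $\cB_r(0)$ and misses the other points $\psi(z_i)$. Apply the case $m=1$ in this ball and compose.
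\end{proof}

\section{Recovering Functions from Landmarks}\label{sec:rec}

A Lipschitz map sends a tight cluster to a tight cluster. We look for clusters so tight that no disjoint collection of sample points could supply their image. Each individual shape of this kind is unlikely to occur, but there are so many shapes that such clusters appear all over $\cX$.

In this section constants depend only on $\cX$, the number $n$ is large, and competing maps $g$ may take values anywhere in the Euclidean space $\V$ containing $\cY$. Our assumptions and choices are as follows.
\begin{itemize}
\item[\bf Lip:] The map $f$ is $\kappa$-Lipschitz, with $\kappa\geq1$.
\item[\bf Reg:] Given $K\geq1$, let $Q_K$ be the set of $y\in\V$ satisfying $\mu(f^{-1}\cB_r(y))\leq Kr^k$ for all $r>0$.
\item[\bf Smp:] Set $m=\lceil\log\ell\rceil$ and $\lambda=K\kappa^k$. Assume $\lambda\leq c_0\ell/m$, where $c_0>0$ is a small constant.
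\item[\bf Scl:] Set $h=n^{-1/k}$ and $\delta=\ell^{-2k-1}$. Let $b$ be the least integer for which
\begin{equation}\label{eq:b}
n(2\cdot8^k\lambda)^m16^{-kb}\leq\delta.
\end{equation}
\end{itemize}
Since $\lambda\leq\ell$, we have $b\sim\ell/(k\log16)$.

Call $(a_1,\dots,a_m)$ \emph{admissible} if its entries are distinct integers in $[b/2m,2b/m]$ with sum $b$. There are at least $(b/4m)^{m-1}$ such sequences. To see this, choose the $i$-th partial sum within $b/4m$ of $ib/m$ for $i=1,\dots,m-1$; at each step distinctness excludes at most $2m$ choices.

Fix a maximal family of disjoint balls of radius $h$ in $\cX$, and call them \emph{windows}.

\begin{defn}
A window is a \emph{landmark} if it contains exactly $m+1$ sample points, and these can be ordered as $z_0,\dots,z_m$ so that $t_i=|z_i-z_{i-1}|$ satisfies
\[
16^{-a_i}h\leq t_i<2\cdot16^{-a_i}h\qquad(1\leq i\leq m)
\]
for an admissible sequence. Fix one such ordering, by a rule depending only on these points. An \emph{impostor} for the landmark is a list $z_0',\dots,z_m'$ of distinct sample points outside the window with
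\[
\dist(f(z'_{i-1}),Q_K)<t_i\qquad\text{and}\qquad|f(z_i')-f(z'_{i-1})|\leq3\kappa t_i\qquad(1\leq i\leq m).
\]
\end{defn}

\begin{prop}\label{prop:land}
Each window is a landmark with probability at least $\ell^{4k+1}/n$. Given that it is one, it has an impostor with probability at most $\delta$.
\end{prop}

\begin{proof}
We first claim that $m+1$ points have at most $2^m$ orderings in which any two step lengths differ by a factor of at least $8$. If $t$ is the longest step, the others total at most $t/7$. Hence two points lie on the same side of the longest step exactly when their distance is less than half the diameter. The two sides are thus determined by the set, and the claim follows by induction.

Now count orderings, placing $z_0$ in the inner half of the window, each later point in the prescribed annulus, and all other sample points outside the window. The claim shows that the probability $P$ of a landmark is at least $c^m16^{-kb}(b/4m)^{m-1}$. By the minimality of $b$,
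\[
nP\geq\ell^{-2k-2}\left(\frac{c\,\ell}{m\lambda}\right)^m\geq\ell^{-2k-2}(c/c_0)^m\geq\ell^{4k+1}
\]
once $c_0$ is small enough.

Next, condition on the contents of the window. The remaining points are independent, with density at most $2$ relative to $\mu$. Given $z'_{i-1}$, the point $f(z_i')$ must lie in a ball of radius $4\kappa t_i$ centered in $Q_K$. The expected number of impostors is therefore at most
\[
n^{m+1}\prod_{i=1}^m2K(4\kappa t_i)^k\leq n(2\cdot8^k\lambda)^m16^{-kb}\leq\delta.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:pin}
With probability at least $1-C/\ell$, every consistent $\kappa$-Lipschitz $g:\cX\to\V$ has the following property. If $x\in\cX$ and $\cB_{1/\ell}(g(x))\subset Q_K$, then $|g(x)-f(x)|\leq1/\ell$.
\end{prop}

\begin{proof}
Cover $\cX$ by $C\ell^{2k}$ balls of radius $\ell^{-2}$, and let $Z$ count the landmarks inside one of them. The ball contains at least $cn\ell^{-2k}$ windows, so $\Ex Z\geq c\ell^{2k+1}$.

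For two windows of masses $u$ and $u'$, the multinomial formula bounds the probability that both are landmarks by the product of the two probabilities times
\[
[(1-u)(1-u')]^{-(m+1)}=1+O(m/n).
\]
Chebyshev's inequality therefore gives $Z\geq\Ex Z/2$ except with probability $4/\Ex Z+O(m/n)$. By Markov's inequality, fewer than $\Ex Z/2$ of these landmarks have impostors, except with probability $2\delta$. So with probability at least $1-C/\ell$, every ball of the cover contains a landmark without an impostor.

Given $g$ and $x$, take such a landmark within $2\ell^{-2}$ of $x$. For small $c_0$ we have $\kappa\leq\ell/7$, so all the points $g(z_i)$ lie in $Q_K$. If $\pi$ witnesses consistency, then $\pi z_0,\dots,\pi z_m$ satisfy the inequalities defining an impostor. One of them must therefore lie inside the window, which gives $|g(z_i)-f(z_i)|\leq3\kappa h$ for some $i$. It follows that
\[
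|g(x)-f(x)|\leq4\kappa\ell^{-2}+3\kappa h\leq1/\ell.\qedhere
\]
\end{proof}

Under the hypotheses of Theorem \ref{thm:top}(1), we have $Q_K=\V$ and {\bf Smp} holds. This proves that statement.

For the other positive statements, fix a $C^1$ map $f$ and a bound $\kappa$, which we may enlarge to be at least one. Let $\Sigma$ be the set where $\rank Df<k$, and set $W=\V\setminus f(\Sigma)$. Call a sample \emph{good} if the conclusion of Proposition \ref{prop:pin} holds with $K=\sqrt\ell$ and its empirical measure is within $\epsilon_n$ of $\mu$ in the L\'evy--Prokhorov metric. If $\epsilon_n\to0$ slowly enough, samples are good with high probability.

\begin{prop}\label{prop:limit}
Let $g$ be a uniform limit of $\kappa$-Lipschitz maps which are consistent with good samples of sizes tending to infinity. Then $g_*\mu=f_*\mu$, the sets $g^{-1}(W)$ and $f^{-1}(W)$ coincide, and $g=f$ on the closure of $\cX\setminus\Sigma$.
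\end{prop}

\begin{proof}
A consistent map pushes the empirical measure forward to the same measure as $f$ does. Passing to the limit gives $g_*\mu=f_*\mu$.

The preimage under $f$ of a compact subset of $W$ is covered by finitely many open sets on which $f$ is bi-Lipschitz. So each point of $W$ has a neighborhood contained in $Q_K$ for all large $K$. Proposition \ref{prop:pin} now shows that $g(x)=f(x)$ whenever $g(x)\in W$. In particular $g^{-1}(W)\subset f^{-1}(W)$. These two sets have equal measure, so $g=f$ almost everywhere on $f^{-1}(W)$.

By the area formula, $f(\Sigma)$ has zero $k$-dimensional Hausdorff measure. Since $f$ is locally bi-Lipschitz off $\Sigma$, the set $f^{-1}(W)$ has full measure in $\cX\setminus\Sigma$. Continuity gives $g=f$ on the closure of $\cX\setminus\Sigma$, and hence also $f^{-1}(W)\subset g^{-1}(W)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(1)]
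By the Arzel\`a--Ascoli theorem, it suffices to show that every limit $g$ as above equals $f$. Let $O$ be the interior of $\Sigma$; we already know that $g=f$ outside $O$. The hypothesis on rank forces $Df=0$ on $O$, so $f(O)$ is countable.

Since $g_*(\mu|_O)=f_*(\mu|_O)$, almost all of $O$ lies in countably many level sets of $g$. Thus $Dg=0$ almost everywhere on $O$, and $g$ is constant on each component of $O$. If $O\neq\cX$, each component has a boundary point, at which $g$ and $f$ agree. If $O=\cX$, both maps are constant with the same push-forward. In either case $g=f$. Finally, sufficiently close maps into $\cY$ are homotopic.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:top}(2)]
Degree is locally constant in the uniform topology, so it again suffices to consider a limit $g$. Choose $y\in W\cap\cY$. The maps $f$ and $g$ have the same finite preimage of $y$ and agree near it. Their degrees are therefore equal.
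\end{proof}

\begin{rem}
By Kirszbraun's theorem, any $\kappa$-Lipschitz bijection from $X$ to the list $f(X)$ extends to a consistent map into $\V$. At least one such bijection exists. In the cases of Theorems \ref{thm:main}(1) and \ref{thm:top}(1), a finite search thus yields an approximation to the missing restriction $f|_X$, with no knowledge of either manifold.
\end{rem}

\section{Hiding Functions along Fibers}\label{sec:hide}

When $f$ loses dimension, its values are much more crowded than the sample, and every cluster has many possible images. Suppose that $f$ is smooth and factors as $F\circ p$ on a compact set $U\subset\cX$, where $p:U\to\cZ$ and $F:\cZ\to\cY$ are smooth and $d=\dim\cZ$ satisfies $0<d<k$. We consider two situations.
\begin{itemize}
\item[\bf Glb:] $U=\cX$, and $p$ is a submersion onto a closed connected manifold.
\item[\bf Loc:] $U$ is a closed cube in a volume-preserving chart, and $p$ is the projection onto the cube $\cZ$ of its first $d$ coordinates.
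\end{itemize}

\begin{lem}[\bf Matching Lemma]\label{lem:match}
Assume {\bf Glb} or {\bf Loc}. Let $\phi$ be a smooth volume-preserving diffeomorphism of $\cX$ supported in the interior of $U$, and let $\epsilon>0$. Then there is a consistent map $g:\cX\to\cY$ with
\[
\|g-f\circ\phi\|_\infty<\epsilon\qquad\text{and}\qquad\Lip(g-f\circ\phi)<\epsilon.
\]
This holds with high probability if $k\geq3$, and with probability bounded away from zero for large $n$ if $k=2$.
\end{lem}

Theorem \ref{thm:top}(3) follows from the case {\bf Glb} by taking $p=f$ and $\epsilon$ small.

\begin{proof}[Proof of Theorem \ref{thm:main}(2)]
Within the given open set, the rank of $Df$ attains its maximum $d$ on an open subset. The constant rank theorem and an adapted chart place us in situation {\bf Loc}, with $F$ an embedding. Choose a divergence-free field, supported in the interior of $U$, which is not everywhere tangent to the fibers of $p$. Its flow for a short time is a diffeomorphism $\phi$ with $f\circ\phi\neq f$ and $\Lip(f\circ\phi)<\kappa$. Now apply Lemma \ref{lem:match} with $\epsilon$ smaller than both $\kappa-\Lip(f\circ\phi)$ and $\|f\circ\phi-f\|_\infty/2$.
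\end{proof}

\section{Robustness to Small Errors}\label{sec:noise}

Call $g$ \emph{$\eta$-consistent} if $|g(x)-f(\pi x)|\leq\eta$ for some permutation $\pi$ and all $x\in X$. This accommodates errors in both lists. Indeed, suppose that each recorded point lies on its manifold within distance $r$ of its true position. Then $f$ matches the recorded lists to within $(1+\kappa)r$, and any $\kappa$-Lipschitz map which does so is $2(1+\kappa)r$-consistent.

\begin{thm}\label{thm:noise}
Fix $\alpha>0$ and set $\eta=n^{-\alpha}$.
\begin{enumerate}
\item If $\alpha>1/k$, then Theorems \ref{thm:main}(1), \ref{thm:top}(1) and \ref{thm:top}(2) hold for $\eta$-consistent maps, with $C$ depending also on $\alpha$.
\item If $k\geq2$ and $\alpha<1/k$, then for every nonconstant smooth $f$ and every $\kappa>\Lip(f)$, some fixed $\kappa$-Lipschitz map $g\neq f$ is $\eta$-consistent with high probability.
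\end{enumerate}
\end{thm}

\begin{proof}
Every step of a landmark has length $t_i\geq16^{-2b/m}h=n^{-1/k-o(1)}$. If $\alpha>1/k$, then $\eta<t_i<h$ for large $n$. In the proof of Proposition \ref{prop:pin}, the points $f(\pi z_i)$ now lie within $\eta$ of $Q_K$, and consecutive ones are at most $\kappa t_i+2\eta\leq3\kappa t_i$ apart. So one of the $\pi z_i$ still lies in the window, and $|g(z_i)-f(z_i)|\leq\eta+2\kappa h\leq3\kappa h$. Since $\eta\to0$, the rest of Section \ref{sec:rec} is unchanged.

For the second assertion, choose a volume-preserving $\phi$ near the identity so that $g=f\circ\phi$ is $\kappa$-Lipschitz and differs from $f$. Both $X$ and $\phi(X)$ are uniform samples. By Theorem \ref{thm:transport}, (\ref{eq:close}) and Hall's theorem, they can with high probability be matched within distance $C\ell n^{-1/k}=o(\eta)$.
\end{proof}

\section{A Proof of the Matching Lemma}\label{sec:match}

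We perturb $\phi$ to a volume-preserving diffeomorphism $\Psi$ and build a permutation $\pi$ for which $p(\pi x)$ is very near $p\Psi(x)$. The rarest clusters are served first, and exactly. Other points with close neighbors are served next, and the well-separated points take whatever is left.

Rescale all manifolds and charts by $n^{1/k}$; this does not affect Lipschitz constants. Give $\cZ$ its geodesic metric, write $\vol=n\mu$, and set
\[
L=n^{1/d-1/k},\qquad N=L^d,\qquad\gamma=\frac1{5k^2},\qquad s=n^{-\gamma^2/8k}.
\]
Note that $L\geq n^{5\gamma}$. For radii $r\leq R\leq Cn^{1/k}$, and for $x\in U$ and $z\in\cZ$, we have
\begin{equation}\label{eq:vol}
\begin{gathered}
\vol(U\cap\cB_r(x))\asymp r^k,\qquad\vol(p^{-1}\cB_r(z))\asymp Nr^d,\\
\vol(\cB_R(x)\cap p^{-1}\cB_r(z))\leq Cr^dR^{k-d}.
\end{gathered}
\end{equation}
Thus the sample has spacing of order $1$, and its projection has spacing of order $1/L$.

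We use finitely many charts of $\cZ$ and adapted charts over them, all fixed before rescaling and smooth up to their boundaries. Every subset of $U$ of diameter $o(n^{1/k})$ lies in one of these charts. Two small positive constants $\theta$ and $w$ will be chosen later, in that order. The constants $c$ and $C$ do not depend on $n$, $\theta$ or $w$.

\subsection{Properties of the Sample}

We partition $X$ into \emph{groups}. Each group $T$ carries a number $D_T\geq1$, which measures how far apart clusters like $T$ typically lie, and three lengths
\[
\sigma_T=sD_T^{1-\gamma},\qquad\beta_T=\sigma_TD_T^{-\gamma/4},\qquad\rho_T=\sigma_TD_T^{-\gamma/2}.
\]
Start with singletons, for which $D_T=1$. Two groups $T,T'$ are \emph{eligible} if their distance $t$ is less than $\min(\sigma_T,\sigma_{T'})$. As long as eligible pairs exist, merge a closest one and set
\[
D_{T\cup T'}=D_TD_{T'}/t.
\]

The merge lengths $t$ never decrease. Indeed, a group eligible to merge with $T\cup T'$ at a length below $t$ would already have been eligible to merge with $T$ or $T'$ at that length. When the process ends, distinct groups satisfy
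\begin{equation}\label{eq:sep}
\dist(T,T')\geq\min(\sigma_T,\sigma_{T'})\geq s.
\end{equation}

\begin{prop}\label{prop:groups}
There is a constant $m_0$ so that, with high probability, every group satisfies
\[
\#T\leq m_0,\qquad D_T\leq n^{1/k}\ell^{m_0},\qquad\diam T\leq m_0\rho_T,
\]
and distinct points of $T$ are at least $1/D_T$ apart.
\end{prop}

\begin{proof}
The merges forming $T$ give a spanning tree whose edge lengths $t_e$ have product $1/D_T$. Each merge multiplies the larger value of $D$ by more than $1/s$. So every group with $D_T\leq n$, and the first group to violate this inequality, has at most a constant number $m_0$ of points.

With high probability all distances in $X$ lie between $1/n$ and $n$. After rounding these to powers of two, there are at most $C\ell^{m_0-1}$ types of tree with at most $m_0$ vertices. A type with $\prod t_e^{-1}>n^{1/k}\ell^{m_0}$ occurs with probability at most $Cn\prod t_e^k\leq C\ell^{-km_0}$. A union bound gives the first two assertions.

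Let $t$ be the last merge length of $T$, and $D'$ the smaller of the two values merged. From $t<s(D')^{1-\gamma}$ we get $D_T\geq(D')^{1+\gamma}$, and hence $t/\sigma_T\leq(D'/D_T)^{1-\gamma}\leq D_T^{-\gamma/2}$. This bounds the diameter. Finally, the first merge inside $T$ joins its closest two points, and $D$ only increases afterwards.
\end{proof}

In particular, $\sigma_T=o(n^{1/k})$ and $\diam T=o(\sigma_T)$, uniformly in $T$.

In case {\bf Loc}, call a point of $U$ \emph{central} if each of its last $k-d$ coordinates lies in the middle half of its range. In case {\bf Glb}, all points are central. The next result finds a copy of any pattern indexed by a group among the projected points.

\begin{prop}\label{prop:copies}
With high probability the following holds for every group $T$, where $R=\ell^2D_T/L$. Let $(a_x)_{x\in T}$ be any points whose $2R$-neighborhoods lie in a common chart of $\cZ$. Then there are distinct central sample points $y_x$ so that the vectors $v_x=p(y_x)-a_x$ satisfy
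\[
|v_x|\leq R\qquad\text{and}\qquad|v_x-v_{x'}|\leq C|x-x'|/L.
\]
\end{prop}

\begin{proof}
Couple $X$ with a Poisson process of intensity $\vol/2$ which it contains with high probability. Color the central points of this process independently with $m_0$ colors. The color classes project to independent Poisson processes of intensity at least $cN$.

First fix the points $a_x$ and an abstract merge history on at most $m_0$ indices, and give each index its own color. Round the merge lengths down to powers of two and recompute the values $D$; this increases them by at most a constant factor. For a group $S$ in this history and a cube $B$ of side $r/L$, where $r$ is a power of two no smaller than any merge length of $S$, define an event $\mathcal A(S,B)$ recursively.
\begin{itemize}
\item If $S=\{x\}$, the event says that a point of color $x$ projects into $a_x+B$.
\item If $S$ merges $S_1$ and $S_2$ at length $t$, subdivide $B$ into cubes of side $t/L$. The event says that $\mathcal A(S_1,B')$ and $\mathcal A(S_2,B')$ both hold for one of these cubes $B'$.
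\end{itemize}
Events for disjoint cubes are independent, as are events for disjoint groups.

We claim that $\mathcal A(S,B)$ has probability at least $c\min(1,r/D_S)^d$. This is clear for singletons. At a merge we have $t\leq\min(D_{S_1},D_{S_2})$, so each $B'$ succeeds with probability at least
\[
c(t/D_{S_1})^d(t/D_{S_2})^d=c(t/D_S)^d.
\]
There are $(r/t)^d$ independent trials, and the claim follows.

The ball $\cB_{R/2}(0)$ contains $c\ell^{2d}$ disjoint cubes of side $D_T/L$. Except with probability $\exp(-c\ell^2)$, the event $\mathcal A(T,B)$ holds for one of them. This supplies the required points: if $x$ and $x'$ were united at length $t$, then $|v_x-v_{x'}|\leq Ct/L$, while $t\leq|x-x'|$.

There are only polynomially many rounded histories with lengths in $[1/2n,n]$, and polynomially many patterns $(a_x)$ on a grid of mesh $n^{-3}$. A union bound covers all of them at once. Rounding an arbitrary pattern to this grid is harmless, since $t/L\geq n^{-2}/2$.
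\end{proof}

A sample point is \emph{crowded} if another lies within distance $\theta$, and \emph{lonely} otherwise. Since $s<\theta$ for large $n$, lonely points form singleton groups. Write $X_U=X\cap U$ and $G_0=p\circ\phi$.

\begin{prop}\label{prop:crowd}
With high probability, every ball $B\subset\cZ$ of radius $r\leq\ell$ satisfies the following.
\begin{enumerate}
\item If $r\geq n^{-2\gamma}$, at least $cNr^d$ points $x\in X_U$ have $p(x)\in B$.
\item If $r\geq s^2$, at most $C\theta^kNr^d$ crowded points $x\in X_U$ have $G_0(x)\in B$.
\end{enumerate}
\end{prop}

\begin{proof}
It suffices to treat polynomially many balls, and in both cases $Nr^d$ exceeds a positive power of $n$. The first assertion follows from Chernoff's bound.

For the second, consider ordered pairs $(x,x')$ of distinct sample points with $G_0(x)\in B$ and $|x-x'|\leq\theta$. The probability of finding $j$ disjoint such pairs is at most $(C\theta^kNr^d)^j/j!$. So with high probability, for all the balls at once, a maximal disjoint family has at most $C\theta^kNr^d$ pairs. By maximality, the crowded points over $B$ outside this family are mutually more than $\theta$ apart, and each is within $\theta$ of a point in the family. A packing bound completes the count.
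\end{proof}

Let $\nu$ be the measure $p_*(\vol|_U)$, normalized to have mass $\#X_U$. With high probability $\#X_U\asymp n$. We need two more properties.
\begin{itemize}
\item[\bf Cel:] $U$ is partitioned into cells $C_x\subset\cB_\ell(x)$ of equal volume, indexed by $x\in X_U$.
\item[\bf Trn:] Both lists $p(X_U)$ and $G_0(X_U)$ are $w$-close to $\nu$.
\end{itemize}
Theorem \ref{thm:transport} gives {\bf Cel} with high probability. For $k\geq3$, that theorem and the remark after it also give {\bf Trn} with high probability, since $\max(d,2)<k$.

For $k=2$ we have $d=1$, and {\bf Trn} holds once two Kolmogorov--Smirnov statistics are at most $cwn^{-1/2}$. The sublevel sets of $p$ and $G_0$ form two nested families, and so a Vapnik--Chervonenkis class. The empirical process on this class converges to a tight centered Gaussian process \cite{VW}, which gives positive mass to every ball about zero. So {\bf Trn} has probability bounded away from zero.

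We now fix a sample with all of the above properties. The rest of the argument is deterministic.

\subsection{Serving the Rare Groups}

Call $T$ \emph{active} if it has a point $x_T$ at distance more than $\sigma_T$ from $\cX\setminus U$. Active groups lie in $U$, and in case {\bf Glb} all groups are active. The map $\phi$ fixes every point of an inactive group. Set $\pi x=x$ for all points of inactive groups, except for lonely points of $U$. A sample point is \emph{used} once it has been assigned as a value of $\pi$.

Call $T$ \emph{rare} if $D_T>n^\gamma$. Let $C_0$ be twice the bi-Lipschitz constant of $\phi$, and for each active rare group set $M_T=\cB_{C_0\beta_T}(x_T)\subset U$.

\begin{prop}\label{prop:rare}
There is a volume-preserving diffeomorphism $\Psi$, equal to $\phi$ outside the balls $M_T$, which fixes the inactive groups and satisfies $\Lip(\Psi-\phi)=o(1)$. Moreover, $\pi$ extends injectively to the active rare groups, with values in $X_U$, so that $p(\pi x)=p\Psi(x)$ on them.
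\end{prop}

\begin{proof}
Since $\beta_T=o(\sigma_T)$, inequality (\ref{eq:sep}) shows that $M_T$ misses every other group $T'$ with $\sigma_{T'}\geq\sigma_T/2$. It also misses the remaining inactive groups, as they lie within $\sigma_T/2$ of $\cX\setminus U$. Balls $M_T$ whose values $D_T$ lie in the same dyadic interval are disjoint.

Start with $\Psi=\phi$ and treat the active rare groups in decreasing order of $D_T$. At the step for $T$ we postcompose $\Psi$ with a volume-preserving diffeomorphism $\psi_T$ supported in $\cB_{\beta_T}(\Psi x_T)$. It will satisfy
\begin{equation}\label{eq:step}
|D\psi_T(v)-v|\leq CD_T^{-\gamma/4}|v|
\end{equation}
for tangent vectors $v$, regarded as vectors in the ambient space.

While $\Psi$ is $C_0$-bi-Lipschitz, such a step changes it only on $M_T$. Each point is then affected at most once for each dyadic interval of values $D_T>n^\gamma$, so the errors in (\ref{eq:step}) sum to $o(1)$. Hence $\Lip(\Psi-\phi)=o(1)$ throughout, and $\Psi$ does remain $C_0$-bi-Lipschitz. Earlier groups and inactive groups are never moved.

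To construct $\psi_T$, work in an adapted chart about $\Psi(x_T)$. Apply Proposition \ref{prop:copies} to the patterns $a_x=p\Psi(x)+\zeta$, where $\zeta$ ranges over a grid of mesh $3R$ in $\cB_{\rho_T}(0)$. Since $\rho_T/R\geq LD_T^{-2\gamma}\geq n^{3\gamma}$, this produces at least
\[
cND_T^{-2\gamma d}
\]
candidate lists $(y_x)$. A given sample point occurs in at most $m_0$ of them.

We bound the number of used points which can occur. The candidates are central and project within $C\rho_T$ of $p\Psi(x_T)$, so they lie at least $c\sigma_T$ from $\cX\setminus U$. Thus a used candidate is $\pi x'$ for a point $x'$ of an earlier or inactive group $T'$ with $\sigma_{T'}\geq c\sigma_T$. In either case it projects to $p\Psi(x')$. These groups are $c\sigma_T$-separated and $\Psi$ preserves volume. By (\ref{eq:vol}), their number is at most
\[
CN\sigma_T^{d-k}\leq CND_T^{-1/2}.
\]
Since $2\gamma d<1/2$, some candidate list is entirely unused. Set $\pi x=y_x$ for this list.

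The displacements $p(y_x)-p\Psi(x)$ have length at most $2\rho_T=2\beta_TD_T^{-\gamma/4}$. As a function of $\Psi(x)$ they have Lipschitz constant at most $C/L\leq CD_T^{-\gamma/4}$. Extend them by zero in the last $k-d$ coordinates. Since $\diam\Psi(T)=o(\beta_T)$, Lemma \ref{lem:move} with $r=c\beta_T$ now gives $\psi_T$.
\end{proof}

Write $G=p\circ\Psi$, and call $x\in X_U$ \emph{disturbed} if it lies within $\ell$ of some $M_T$. We claim that for each ball $B\subset\cZ$ of radius $\ell$, the number of disturbed points with $G(x)\in B$ or $G_0(x)\in B$ is at most
\begin{equation}\label{eq:q}
q=C\ell^dNs^{2k}=o(Ns^{2d}).
\end{equation}
Indeed, consider one dyadic interval of values $D_T$. As above, at most $CN\sigma_T^{d-k}$ groups contribute. By {\bf Cel} and the last estimate in (\ref{eq:vol}), each contributes at most $C\ell^d\beta_T^{k-d}$ points. The product is at most $C\ell^dND_T^{-\gamma/4}$, and summing over the intervals gives (\ref{eq:q}).

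In particular, Proposition \ref{prop:crowd}(2) also holds with $G$ in place of $G_0$.

\subsection{Serving the Remaining Points}

\begin{prop}\label{prop:common}
If $\theta$ is small, $\pi$ extends injectively to all crowded points, with the new values in $X_U$, in the following way. For each newly treated group $T$ there is a vector $\zeta_T$ with $|\zeta_T|\leq s^2$ so that, in a chart,
\[
|p(\pi x)-G(x)-\zeta_T|\leq Cn^{-2\gamma}\qquad(x\in T).
\]
\end{prop}

\begin{proof}
Treat the groups one at a time, and put $r=n^{-2\gamma}\leq s^2$. The current group $T$ is active, so $G(T)$ lies at least $cs$ from the boundary of $\cZ$, if there is one. Every used point of $X_U$ projects within $Cs^2$ of $G(x')$, where $x'$ is the crowded point to which it was assigned. Proposition \ref{prop:crowd}(2), applied to $G$, bounds the number of used points projecting within $Cs^2$ of any given $G(x)$ by $C\theta^kNs^{2d}$.

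Average over $\zeta$ in the ball of radius $s^2$. For some $\zeta$, the balls of radius $r$ about the points $G(x)+\zeta$ with $x\in T$ contain the projections of at most $C\theta^kNr^d$ used points in total. Each of them contains at least $cNr^d$ projected points, by Proposition \ref{prop:crowd}(1). For small $\theta$, each therefore contains more than $m_0$ unused ones, and we may choose distinct values $\pi x$.
\end{proof}

It remains to define $\pi$ on the set $I$ of lonely points of $X_U$. The number of unused points of $X_U$ is exactly $\#I$.

\begin{prop}\label{prop:hall}
If $\theta$ is small and $w\leq1$, then $\pi$ extends to a permutation of $X$ with $\dist(p(\pi x),G(x))\leq6w$ for every $x\in I$.
\end{prop}

\begin{proof}
We verify Hall's condition. Take a nonempty $I'\subset I$ and set $E=G(I')$. Among the points of $\cZ$ at distance exactly $2w$ from $E$, choose a maximal $4w$-separated set of \emph{centers}, and let $J\geq0$ be their number. The open balls of radius $2w$ about the centers are disjoint and lie in $E^{4w}\setminus E$. Since the metric is geodesic, every point of $E^{7w}\setminus E^{2w}$ lies within $9w$ of a center. All counts below are over $x\in X_U$.

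By {\bf Trn}, each of the disjoint balls contains $G_0(x)$ for at least $cNw^d$ points. At most $q+C\theta^kNw^d$ of these are disturbed or crowded. For small $\theta$ we obtain
\begin{equation}\label{eq:gain}
\#\{x\in I:G(x)\in E^{4w}\}\geq\#I'+cNw^dJ.
\end{equation}

Next we compare $G$ with $G_0$. Let $\chi$ be the indicator function of $E^{4w}$, and let $\langle\cdot\rangle_x$ denote the average over the cell $C_x$. Both $\Psi$ and $\phi$ preserve $U$ and its volume, so $\sum_x\langle\chi\circ G\rangle_x=\sum_x\langle\chi\circ G_0\rangle_x$. Hence
\[
\sum_x\big[\chi(Gx)-\chi(G_0x)\big]=\sum_x\Big[\big(\chi(Gx)-\langle\chi\circ G\rangle_x\big)-\big(\chi(G_0x)-\langle\chi\circ G_0\rangle_x\big)\Big].
\]
A term on the right vanishes unless $x$ is disturbed and one of $G(x),G_0(x)$ lies within $C\ell$ of the boundary of $E^{4w}$, and so within $C\ell$ of a center. By (\ref{eq:q}) there are at most $CqJ$ such terms. Using {\bf Trn} and (\ref{eq:close}), we find
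\begin{equation}\label{eq:supply}
\#\{x:p(x)\in E^{6w}\}\geq\#\{x:G_0(x)\in E^{4w}\}\geq\#\{x:G(x)\in E^{4w}\}-CqJ.
\end{equation}

Each used point counted on the left was assigned to a crowded $x$ with $G(x)\in E^{7w}$. At most $C\theta^kNw^dJ$ of these $x$ have $G(x)\notin E^{4w}$. Subtract the used points from (\ref{eq:supply}) and apply (\ref{eq:gain}). The number of unused points projecting into $E^{6w}$ is then at least
\[
\#I'+J\big(cNw^d-C\theta^kNw^d-Cq\big)\geq\#I'.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:match}]
Fix $\theta$ small enough for the last two propositions, and define $e:X\to\V$ by
\[
e(x)=f(\pi x)-f(\Psi x).
\]
This vanishes outside $U$, and equals $F(p(\pi x))-F(G(x))$ on $U$. So $|e|\leq Cw$ at lonely points and $|e|\leq Cs^2$ at crowded points. We estimate the difference quotient of $e$ for each kind of pair.
\begin{enumerate}
\item If one of the points is lonely, their distance exceeds $\theta$, and the quotient is at most $Cw/\theta$.
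\item If both are crowded and lie in different groups, the quotient is at most $Cs$ by (\ref{eq:sep}).
\item If both lie in one rare or inactive group, then $e$ vanishes at both.
\item Otherwise both lie in a group $T$ treated in Proposition \ref{prop:common}, and there
\[
e(x)=F(G(x)+\zeta_T)-F(G(x))+O(n^{-2\gamma}).
\]
The main term has Lipschitz constant $o(1)$ because $F$ is smooth. Points of $T$ are at least $1/D_T\geq n^{-\gamma}$ apart, so the quotient is $o(1)$.
\end{enumerate}
Hence $\Lip(e)\leq Cw/\theta+o(1)$.

Return to the original scale. By Kirszbraun's theorem, followed by projection onto a ball, $e$ extends to $\cX$ with the same Lipschitz bound and with $\|e\|_\infty=O(n^{-1/k})$. Let $\Pi$ be the smooth nearest-point projection from a tubular neighborhood onto $\cY$, and set
\[
g=\Pi\circ(f\circ\Psi+e).
\]
Then $g(x)=f(\pi x)$ on $X$, so $g$ is consistent. By construction $\Psi\to\phi$ in $C^1$, so $\|g-f\circ\phi\|_\infty=o(1)$ and $\Lip(g-f\circ\phi)\leq Cw/\theta+o(1)$. Choosing $w$ small in terms of $\epsilon$ and $\theta$ completes the proof.
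\end{proof}

\end{document}
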